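\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A short proof of the finite sample breakdown formula\\
for Tukey's halfspace median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Summary}\end{center}

Liu, Zuo and Wang expressed the finite sample breakdown point of Tukey's
halfspace median, for data in general position, through the maximum depths of
the projections of the data onto hyperplanes. This paper gives a short proof of
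their formula from the theorems of Helly and Radon. The original argument
considers only contamination by copies of one point. The proof given here allows
arbitrary contamination, as the definition of the breakdown point requires. An
example shows that the distinction matters: without general position, scattered
contamination can be strictly more harmful, and the formula can fail.

\section{Introduction}

The univariate median is valued for its resistance to outliers. Its best known
multivariate analogue is the halfspace median of \citet{Tuk}, and a standard
measure of such resistance is the finite sample breakdown point (FSBP) of
\citet{DH}.

\citet{DG} showed that the FSBP of the halfspace median in $\R^d$ is at least
$1/(d+1)$, and that it tends to $1/3$ under suitable symmetry. \citet{CT}
reached the value $1/3$ through the maximum bias. An exact formula at a fixed
sample in general position was given by \citet{LZW} (hereafter LZW).

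The argument of LZW rests on six lemmas. For the upper bound, it passes to a
generic direction and constructs a special deepest point of the projected data.
This construction involves a case analysis on the dimension of the median region
and an infinite iteration. \citet{LLZ} extended the upper bound by the same
method to all data of affine dimension $d$. For the lower bound, LZW use angular
depth, and they assume that all added points coincide.

We work instead with finite covers by halfspaces that hold few data points. The
upper bound then follows by tilting halfspaces slightly, and the lower bound for
coinciding points follows directly from Helly's theorem. Neither step uses
general position. That assumption is needed only for scattered contamination,
which we treat by a dimension count and Radon's theorem.

We now fix the definitions. Throughout, $d\ge2$, and data are counted with
multiplicity. For a finite data set $\Z$, the (unnormalized) \emph{depth} of $x$
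and the maximum depth are
\[
 N(x,\Z)=\min\{|\Z\cap H| : H\ni x \text{ a closed halfspace}\},
 \qquad N^*(\Z)=\max_x N(x,\Z).
\]
Open halfspaces give the same minimum, as $\Z$ is finite. Put
$\lambda^*(\Z)=N^*(\Z)/|\Z|$, and let $\M(\Z)$ be the set of deepest points. The
\emph{halfspace median} $T^*(\Z)$ is the average of $\M(\Z)$, that is, its
centroid for Lebesgue measure on its affine hull. The FSBP at a sample
$\X=\{X_1,\dots,X_n\}\subset\R^d$ is
\[
 \varepsilon(T^*,\X)=\min_{1\le m\le n}\Big\{\frac{m}{n+m}:\
 \sup_{|\Y|=m}\|T^*(\X\cup\Y)-T^*(\X)\|=\infty\Big\},
\]
where $\Y$ ranges over all data sets of size $m$ in $\R^d$. We reserve the word
\emph{observation} for the points of $\X$. The sample is \emph{in general
position} if no hyperplane contains more than $d$ observations.

Section~\ref{sec:lemmas} proves three lemmas. Section~\ref{sec:main} contains
the theorem, its proof and the example, and Section~\ref{sec:end} has some
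closing comments.

\section{Three preparatory lemmas}\label{sec:lemmas}

Besides the strict separation of a compact convex set from a disjoint closed
convex set, we use two classical results; see \citet{DGK}.
\begin{itemize}
\item \emph{Helly's theorem.} Suppose a family of convex sets in $\R^\ell$ is
finite or consists of compact sets. If any $\ell+1$ or fewer members have a
common point, then all members do.
\item \emph{Radon's theorem.} Any $\ell+2$ points of $\R^\ell$, distinct or not,
can be split into two groups whose convex hulls meet.
\end{itemize}
Separation gives the familiar description of depth:
\begin{equation}\label{eq:depth}
 N(x,\Z)\ge t \iff x\in\conv(\Z\setminus S)
 \ \text{ for all } S\subset\Z \text{ with } |S|<t .
\end{equation}
In particular $\M(\Z)$ is a compact convex subset of $\conv\Z$, and it contains
$T^*(\Z)$.

For a unit vector $u$, let $\X_u$ be the orthogonal projection of $\X$ onto
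$u^\perp\cong\R^{d-1}$. Write
\[
 K=\conv\X,\qquad k=\min_{\|u\|=1}N^*(\X_u)\in\{1,\dots,n\}.
\]
The first lemma removes the projections from the problem. It is an instance of
the relation between common points and transversals due to \citet{Horn} and
\citet{Klee}; we include the proof.

\begin{lemma}\label{lem:meet}
If each of $A_1,\dots,A_r\subset\X$ omits fewer than $k$ observations and
$r\le d$, then $\bigcap_j\conv A_j\ne\emptyset$.
\end{lemma}

\begin{proof}
By repeating a set, assume $r=d$. If the intersection is empty, then
$\prod_j\conv A_j$ misses the subspace $\{(x,\dots,x):x\in\R^d\}$. Separation
gives $v_1,\dots,v_d\in\R^d$ with $\sum_j v_j=0$ and $\sum_j v_j^\top x_j>0$ for
all choices of $x_j\in\conv A_j$. The $v_j$ are linearly dependent, so some unit
vector $u$ is orthogonal to all of them. Take $x\in u^\perp$ of depth at least
$k$ in $\X_u$. By \eqref{eq:depth}, each $\conv A_j$ contains a point
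$x_j=x+s_ju$. For these points $\sum_j v_j^\top x_j=0$, a contradiction.
\end{proof}

The second lemma supplies the cover. Covers of this kind are known from the ray
basis theorem \citep{DG,RR,LN}. What matters here is that every halfspace must
contain an original observation.

\begin{lemma}\label{lem:cover}
Let $\Z\supset\X$ have maximum depth $t<k$. Then there are open halfspaces
$H_0,\dots,H_d$ such that, with $G_J=\R^d\setminus\bigcup_{j\in J}H_j$,
\begin{enumerate}
\item[(i)] each $H_j$ contains at most $t$ points of $\Z$, and at least one
observation;
\item[(ii)] $H_0\cup\dots\cup H_d=\R^d$;
\item[(iii)] no hyperplane meets all the sets $G_I$ with $|I|=d$.
\end{enumerate}
Moreover, $n>d$.
\end{lemma}

\begin{proof}
For each point of $K$, choose an open halfspace $H$ containing it and at most
$t$ points of $\Z$. These halfspaces meet $K$, so they satisfy (i). By Helly's
theorem for the compact sets $K\setminus H$, some $H_0,\dots,H_d$ among them
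cover $K$. By Lemma~\ref{lem:meet}, $G_I$ meets $K$ whenever $|I|=d$. If (ii)
failed, Helly's theorem for $K$ and the $d+1$ complements of the $H_j$ would
therefore give an uncovered point of $K$. If (iii) failed, Helly's theorem
within the hyperplane would contradict (ii). By (iii), $K$ lies in no
hyperplane, so $n>d$.
\end{proof}

The third lemma says that room to spare in Lemma~\ref{lem:meet} forces the
intersection to have large dimension. It is the only place where general
position is used.

\begin{lemma}\label{lem:dim}
Let $\X$ be in general position, $n>d$ and $1\le r\le d$. Let
$A_1,\dots,A_r\subset\X$ and integers $b_j\ge0$ satisfy
$|\X\setminus A_j|+b_j<k$ and $\sum_j b_j\ge2$, and put
$Q=\bigcap_j\conv A_j$. Suppose that for each $j$ some nonconstant affine
function $g_j$ is nonpositive on $A_j$ and zero on $Q$. Then $\dim Q\ge d-r+2$.
\end{lemma}

\begin{proof}
The set $Q$ is nonempty by Lemma~\ref{lem:meet}. Fix $j$. A convex combination
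of $A_j$ representing a point of $Q$ can use only observations on the hyperplane
$\{g_j=0\}$, and these are affinely independent. The weights are thus unique,
and they are affine functions on $Q$. Choose $a\in A_j$ whose weight is not
identically zero. That weight vanishes on $Q\cap\conv(A_j\setminus\{a\})$, so
this set has smaller dimension than $Q$.

Hence we can lower the dimension of the intersection either by appending
$A_j\setminus\{a\}$ to the list of sets, or by replacing $A_j$ with it. The step
can be repeated, because $g_j$ also serves for the new set. Append $d-r$ times,
using an index with $b_j\ge1$. Then replace twice, using each original index $j$
at most $b_j$ times. The list always has at most $d$ sets, each omitting fewer
than $k$ observations, so the intersection stays nonempty by
Lemma~\ref{lem:meet}. Its dimension has dropped $d-r+2$ times.
\end{proof}

\section{The breakdown point of the halfspace median (Main result)}
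\label{sec:main}

We can now prove the theorem of LZW. The idea of adding $k$ copies of a remote
point in a minimizing direction, used in the first part, is theirs.

\begin{theorem}\label{thm}
If $\X\subset\R^d$ is in general position and $d\ge2$, then
\[
 \varepsilon(T^*,\X)=\frac{k}{n+k}
 =\frac{\inf_{\|u\|=1}\lambda^*(\X_u)}{1+\inf_{\|u\|=1}\lambda^*(\X_u)} .
\]
\end{theorem}

\begin{proof}
Both parts use an observation of \citet{DG}, which is immediate from
\eqref{eq:depth}:
\begin{equation}\label{eq:out}
 N(x,\X\cup\Y)\le|\Y|\qquad\text{for all } x\notin K .
\end{equation}

\medskip\noindent
\textbf{Part I: $k$ points suffice.}
Choose $u$ with $N^*(\X_u)=k$. Each $x\in K$ lies in an open halfspace
$\{z:v^\top z>c\}$ with $v\perp u$ that holds at most $k$ observations. After a
slight increase of $c$, no observation is on its boundary. Replace $v$ by
$v-\delta u$ for a small $\delta>0$. The tilted halfspace still contains $x$ and
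at most $k$ observations, and it omits $su$ for all large $s$. By compactness,
finitely many tilted halfspaces cover $K$.

Take $s$ so large that all of them omit $y=su$, and let $\Z$ consist of $\X$ and
$k$ copies of $y$. Every point of $K$ has depth at most $k$ in $\Z$, and by
\eqref{eq:out} so has every other point. Since $N(y,\Z)\ge k$, we get
$y\in\M(\Z)$.

Let $h$ be an affine function that is nonnegative on $\Z$, and hence on
$\M(\Z)$. The subset $\frac12(\M(\Z)+y)$ of $\M(\Z)$ carries at least a fraction
$2^{-d}$ of its measure, and $h\ge h(y)/2$ there. Therefore
\begin{equation}\label{eq:centroid}
 h(T^*(\Z))\ge 2^{-d-1}h(y).
\end{equation}
Taking $h(x)=u^\top x-\min_i u^\top X_i$ shows that $\|T^*(\Z)\|\to\infty$ as
$s\to\infty$.

\medskip\noindent
\textbf{Part II: fewer than $k$ points do not suffice.}
Suppose that $1\le m<k$ and that, along some sequence of data sets $\Y$ of size
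$m$, the median $y=T^*(\X\cup\Y)$ tends to infinity. We suppress the index of the
sequence, and all limits are taken along it. Eventually $y\notin K$, so by
\eqref{eq:out} the maximum depth $t$ of $\X\cup\Y$ is at most $m<k$. Take
$H_0,\dots,H_d$ from Lemma~\ref{lem:cover}. One of them contains a point of $\Y$
as well as an observation, so $t\ge2$. We shall contradict
Lemma~\ref{lem:cover}(iii).

Write $H_j=\{f_j>0\}$, where $f_j(x)=v_j^\top x-c_j$ and $\|v_j\|=1$. The $c_j$
are bounded, since $H_j$ contains some but not all observations. Passing to a
subsequence, we may assume that the coefficients of $f_j$ converge to those of a
nonconstant affine function $g_j$, that $y/\|y\|\to u$, and that
\[
 A_j=\X\setminus H_j \qquad\text{and}\qquad b_j=|\Y\cap H_j|
\]
are constant. Then $|\X\setminus A_j|+b_j<k$, and $g_j\le0$ on $A_j$. The fixed
set $Q_J=\bigcap_{j\in J}\conv A_j$ is contained in the varying convex set
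$G_J$.

If $X_i\in H_j$, then $v_j^\top y\le v_j^\top X_i$. Otherwise the halfspace
$\{f_j\ge f_j(y)\}$ would lie in $H_j$ and miss $X_i$, so $y$ would have depth
less than $t$. Dividing by $\|y\|$, we see that $g_j$ is nonincreasing in the
direction $u$.

Fix $I\subset\{0,\dots,d\}$ with $|I|=d$. Choose $p\in Q_I$ by
Lemma~\ref{lem:meet}, and put $x^*=p+su$ for a fixed $s>\operatorname{diam}K$.
Thus $g_j(x^*)\le0$ for $j\in I$. We prove by induction on $r=|J|$ that
\begin{equation}\label{eq:claim}
 \dist(x^*,G_J)\to0\qquad\text{for every } J\subset I .
\end{equation}
For each $j\in J$, the induction hypothesis gives points
$z_j\in G_{J\setminus\{j\}}$ with $z_j\to x^*$. There are three cases, the first
of which includes $J=\emptyset$.

\smallskip
(\textbf{A}) \emph{$\sum_{j\in J}b_j\le1$.} At most one point of $\Y$ is outside
$G_J$. Since $y$ has depth $t\ge2$, \eqref{eq:depth} gives
$y\in\conv(\X\cup(\Y\cap G_J))$. So $y$ lies on a segment from a point of the
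bounded set $K$ to a point $w\in G_J$. It follows that $\|w\|\to\infty$ and
$w/\|w\|\to u$. The point at distance $s$ from $p$ on the segment
$[p,w]\subset G_J$ then tends to $x^*$.

\smallskip
(\textbf{B}) \emph{$g_j(q)<0$ for some $j\in J$ and $q\in Q_J$.} Fix
$\delta\in(0,1)$. The point $(1-\delta)z_j+\delta q$ lies in
$G_{J\setminus\{j\}}$, and the value of $f_j$ there tends to
$(1-\delta)g_j(x^*)+\delta g_j(q)<0$. So this point eventually lies in $G_J$.
Hence $\limsup\dist(x^*,G_J)\le\delta\|q-x^*\|$, and $\delta$ is arbitrary.

\smallskip
(\textbf{C}) \emph{Neither (A) nor (B) holds.} Then Lemma~\ref{lem:dim} gives
$\dim Q_J\ge d-r+2$. Fix a set $P$ of $d-r+2$ points of $Q_J$ that are affinely
independent together with $x^*$. As in Radon's proof of Helly's theorem, split
the $d+2$ points consisting of $P$ and the $z_j$ into two groups whose convex
hulls share a point $z$. For each $j\in J$, the group without $z_j$ lies outside
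$H_j$. Hence $z\in G_J$. The points $z$ are bounded, and each of their limit
points lies in
\[
 \conv\big(P'\cup\{x^*\}\big)\cap\conv\big((P\setminus P')\cup\{x^*\}\big)
\]
for some $P'\subset P$. By affine independence this intersection is $\{x^*\}$,
so $z\to x^*$.

\smallskip
This proves \eqref{eq:claim}. Put $\gamma=\max_i u^\top X_i$, so that
$u^\top p\le\gamma<u^\top x^*$. The convex set $G_I$ contains $p$ and points
tending to $x^*$, so it eventually meets the hyperplane
$\{x:u^\top x=\gamma\}$. This hyperplane is the same for all $d+1$ choices of
$I$, which contradicts Lemma~\ref{lem:cover}(iii).
\end{proof}

\begin{remark}\label{rem:copies}
The case of Part II considered by LZW, where $\Y$ consists of $m<k$ copies of one
point, needs only Lemma~\ref{lem:cover}. If some deepest point were outside $K$,
then $t\le m$ by \eqref{eq:out}. But a halfspace $H_j$ covering the repeated
point also contains an observation, so $t\ge m+1$. Hence
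$\M(\X\cup\Y)\subset K$, whether or not $\X$ is in general position.
\end{remark}

It is tempting to assume that coinciding points are always the worst
contamination, which would reduce Part II to Remark~\ref{rem:copies}. The
following example shows that they are not.

Let $d=3$, and let $\X$ consist of three copies of the origin and two copies of
each standard basis vector $e_1,e_2,e_3$. Apply Radon's theorem to the images of
these four locations in any planar projection. A halfplane containing the common
point of the two hulls contains a location from each group, and so at least four
observations. Thus $k\ge4$, and by Remark~\ref{rem:copies} three copies of one
point cannot move the median out of $K$.

Now write $\mathbf 1=(1,1,1)^\top$ and $h(x)=\mathbf 1^\top x$, and form $\Z$ by
adding the three points $s\mathbf 1+e_i$, where $s>0$. The four open halfspaces
\[
 \{x: h(x)<1\},\qquad
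 \Big\{x: e_i^\top x>\frac{s}{3s+1}\,h(x)\Big\}\quad(i=1,2,3)
\]
contain three points of $\Z$ each. They cover $\R^3$, because a point outside
the last three satisfies $h(x)\le\frac{3s}{3s+1}h(x)$, and so $h(x)\le0$. Hence
$N^*(\Z)\le3$. The point $y=\frac{s+1}{3}\mathbf 1$ is the mean of each of the
three triples $\{s\mathbf 1+e_i,e_j,e_l\}$ with $\{i,j,l\}=\{1,2,3\}$, and these
triples can be taken disjoint in $\Z$. So $y$ has depth $3$ and lies in
$\M(\Z)$. By \eqref{eq:centroid}, $h(T^*(\Z))\ge(s+1)/16\to\infty$ as
$s\to\infty$. Three scattered points therefore cause breakdown, and
\[
 \varepsilon(T^*,\X)\le\frac{3}{12}<\frac{4}{13}\le\frac{k}{n+k}.
\]

\section{Concluding remarks}\label{sec:end}

The proof above uses no special deepest point, generic direction or angular
depth. Lemmas~\ref{lem:meet} and \ref{lem:cover}, Part I and
Remark~\ref{rem:copies} show, for every sample, that exactly $k$ copies of a
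single point are needed to break down the halfspace median. These steps alone
replace the whole argument of LZW. Lemma~\ref{lem:dim} and Part II show that in
general position no smaller contamination of any kind succeeds. By the example,
general position cannot be dropped from Theorem~\ref{thm}, so an exact formula
for data with ties would have to take a different form.

\end{document}
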